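# How Many Genomes Are Enough? Sharp Lower Bounds for Inferring Population Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the sizes of ancestral subpopulations is a basic task of population genetics. Kim, Koehler, Moitra, Mossel and Ramnarayan showed that with pairwise coalescence times it can require about $(2k\Delta)^{-4k}$ loci, where $k$ is the number of subpopulations and $\Delta$ is the gap between their coalescence rates. We strengthen this theorem in two ways. For pairs, we determine the sample complexity of every instance up to polynomial factors. The worst case is $(\beta/2k\Delta)^{4k}\Delta^{O(1)}$, for an explicit $\beta$ between $3+2\sqrt2$ and $4e$. We then remove the restriction to pairs. If each locus reveals the full genealogy of $n$ genomes, the logarithm of the number of loci needed is of order $k\log\big(1+1/(\Delta\sqrt{k(k+n)})\big)$, up to an additive $O(\log k)$. In particular, when $\Delta$ is of order $1/k$, polynomially many loci suffice if and only if $n=\Omega(k^3/\log^2k)$.

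## 1 Introduction

### 1.1 Background: limits of coalescent inference

Lineages coalesce faster in small populations than in large ones, so genealogies carry information about past population sizes. This information is limited. For a single population, Kim, Mossel, Rácz and Ross [10] showed that the amount of data needed grows exponentially with the age of the event under study.

Kim, Koehler, Moitra, Mossel and Ramnarayan [11] found a second obstruction, which affects recent history too. With $k$ subpopulations, the coalescence time of two lineages is a mixture of $k$ exponentials. Their main theorem constructs two such mixtures, with rates in $(0,1]$ separated by $\Delta$, that take $(2k\Delta)^{-4k}\Delta^{O(1)}$ samples to distinguish.

### 1.2 Our setting: every instance, and any number of genomes

That theorem leaves three questions open. Its lower bound and the accompanying upper bound differ by about $(8e^2)^{4k}$, so what is the true growth rate in $k$? Its hard instances are specially constructed, so can they be dismissed as implausible? And it uses two genomes per locus, so does the obstruction disappear when more are sequenced? We answer all three.

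### 1.3 Modeling Assumptions

As in [11], individuals are haploid, loci are independent, and genealogies are observed without error. We consider one period of unbounded length during which the subpopulations are isolated. By data processing, our lower bounds also hold if the subpopulations merge into one ancestral population at a fixed time, or if only sequences are observed. Our upper bounds use the whole genealogy.

#### 1.3.1 The coalescent with $n$ genomes

A *history* $\mathcal H$ consists of $k\ge2$ subpopulations, with positive *weights* $w_j$ summing to one, *sizes* $\tau_j$ and *rates* $\lambda_j=1/\tau_j$. At each locus, each of $n$ lineages independently traces back to subpopulation $j$ with probability $w_j$. The lineages in subpopulation $j$ follow Kingman's coalescent, each pair merging at rate $\lambda_j$. We observe the resulting forest with its times, but not which subpopulation produced which tree.

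For $n=2$, conditionally on coalescence, the observation is a mixture of exponentials with rates $\lambda_j$. Following [11], we state our results on pairs for such mixtures.

Let $N(P,Q)$ be the least number of samples with which some test distinguishes $P$ from $Q$ with average error at most $1/4$. Let $N_n(\mathcal H,\mathcal H')$ be the same quantity for forests on $n$ lineages. We say that $Q$ *misses $P$ by $\epsilon$* if some rate of $P$ is at distance at least $\epsilon$ from every rate of $Q$, and likewise for histories. An algorithm that locates all rates with error below $\epsilon/2$ distinguishes such a pair.

### 1.4 Our Results

- **The exact exponential rate for pairs.** In the setting of [11], the worst-case sample complexity is $(\beta/2k\Delta)^{4k}\Delta^{O(1)}$, where $\beta\in[3+2\sqrt2,4e]$ is an explicit function of $2k\Delta$. Up to polynomial factors, this raises their main lower bound by more than $1000^k$, and it cannot be raised further. (Section 2.1, with proofs in Appendix B.)

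- **Every mixture is hard.** The cost of locating the rates of any given mixture is determined, up to polynomial factors, by an explicit product over those rates. It is exponential in $k$ whenever the ratio of the largest size to the smallest is bounded. (Section 2.2, with proofs in Appendix B.)

- ***(Main Result)* Any number of genomes.** Put
$$\xi=\frac1{\Delta\sqrt{k(k+n)}}.$$
For every $n\ge2$, locating the rates requires $e^{-4}(1+\xi/33)^{2k}$ loci, even if all weights are known to be $1/k$. With unequal weights and $n\le k$, the exponent of $1/\Delta$ is at least $4k-4n+2$. (Section 2.3, with proofs in Appendix C.)

- **A matching upper bound.** If all weights are at least $1/(2k)$ and $n\ge2k$, a simple algorithm learns the rates from $O(k)(1+O(\xi))^{2k}$ loci. For smaller $n$, $(1+O(\xi))^{4k}$ loci suffice for testing. (Section 2.4, with proofs in Appendix D.)

**Discussion of Results:** At $\Delta=1/(2k)$, the number of loci needed is $\exp\Theta(k^{3/2}/\sqrt{k+n})$, up to a factor $O(k)$. It stays exponential in $k$ for $n=O(k)$, and becomes polynomial only when $n$ reaches order $k^3/\log^2k$. We do not determine the constant in front of $\xi$, or the exact exponent of $1/\Delta$ for $3\le n<2k$.

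### 1.5 Related works

The closest work is [11], from which we take the model and the device of adding a common slow component to both hypotheses. Limits for a single population are studied in [9, 10, 13].

For fixed $k$, Heinrich and Kahn [8] found the minimax exponent $4k-2$ for smooth one-parameter mixtures, and Wu and Yang [14] attained it efficiently for Gaussians. Gordon, Mazaheri, Rabani and Schulman [7] and Fan and Li [3] improved the learning algorithm of [11]. Gassiat and Naulet [6] determined the cost of estimating the order of a separated Gaussian mixture up to a factor $e^{O(k)}$. These results do not identify the base of the exponential, and they do not cover genealogies.

With equal weights and large $n$, our model resembles orbit recovery under the symmetric group [1]. For that problem with Gaussian noise, Fan, Sun, Wang and Wu [4] showed that the smallest Fisher eigenvalue decays as the power $-2k$ of the noise level, for fixed $k$ and large noise. This anticipates our exponent $2k$, and our algorithm is a method of invariants in the sense of [1]. Our bounds are uniform in $k$, $n$ and $\Delta$, which is what locates the threshold in $n$.

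The biorthogonal functions of Appendix B are classical in the theory of Müntz systems [2]. Interpolating doubly at reflected poles, as in the proof of Theorem 2.3, is an idea from model reduction [12]. That proof also uses the standard theory of rank-one updates [5].

## 2 Theoretical Discussion

### 2.1 The exact lower bound for pairs

For $\Lambda=\{x_1<\dots<x_M\}\subset(0,1]$, put $\nu=x_1$ and
$$\Psi_i=\prod_{j\ne i}\frac{x_i+x_j-\nu}{|x_i-x_j|},\qquad \Psi=\Psi(\Lambda)=\max_i\Psi_i. \tag{1}$$

**Theorem 2.1.** *Let $0<\alpha\le1/2$.*

1. *For every $\Lambda$ with $M=2k-1\ge3$, there are mixtures $P,Q$ of $k$ exponentials that share the rate $\nu$ and take the other rates of $\Lambda$ alternately, whose weight vectors are at total variation distance $\alpha$, and for which*
$$N(P,Q)\ge\frac{\nu\Psi^2}{2\alpha^2}.$$
2. *For every $\Lambda$ with $M\ge2$, any two mixtures with rates in $\Lambda$ and weight vectors at total variation distance at least $\alpha$ satisfy*
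$$N(P,Q)\le\frac{64M^2\Psi^2}{x_2\alpha^2}.$$

For $0\le\rho\le1$ define
$$\log\beta(\rho)=\max_{0\le s\le1}\int_0^1\log\frac{2-\rho(s+u)}{|s-u|}\,du .$$
This function decreases from $\beta(0)=4e$ to $\beta(1)=3+2\sqrt2$.

**Corollary 2.2.** *Let $\rho=2k\Delta\le1$. Let $N^*$ be the supremum of $N(P,Q)$ over mixtures of $k$ exponentials whose rates together form a $\Delta$-separated subset of $(0,1]$ and whose weight vectors are at total variation distance at least $\alpha$. Then, with an absolute implied constant,*
$$\log(\alpha^2N^*)=4k\log\frac{\beta(\rho)}{\rho}+O\Big(\log\frac1\Delta\Big).$$

*Remark 1.* In place of $\beta(\rho)$, the main theorem of [11] has $1$, their Chebyshev construction has $2$ at $\rho=1$, and their Nazarov–Turán test has $8e^2$.

### 2.2 Every mixture is hard

In Theorem 2.1 we chose the weights. In the next theorem, both the rates and the weights are given.

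**Theorem 2.3.** *Let $P$ be any mixture of $k\ge2$ exponentials with $\Delta$-separated rate set $\Lambda\subset(0,1]$ and weights at least $a$. Let $0<\epsilon\le\min(\Delta,\nu)/(2k)$. As $Q$ ranges over mixtures with at most $k$ rates, all in $[\nu,2]$, that miss $P$ by $\epsilon$,*
$$\frac{a\nu^2}{4k^2}\cdot\frac{\Psi^4}{\epsilon^2}\ \le\ \sup_QN(P,Q)\ \le\ \frac{1024k^2}{a^2}\cdot\frac{\Psi^4}{\epsilon^2}.$$

*Remark 2.* We always have $\Psi\ge\Psi_1\ge(1-\nu)^{-(k-1)}$, so no choice of rates in a fixed range $[\nu,1]$ avoids exponential cost. For fixed $k$, rates spaced by $\Delta$ near $1$ and $\epsilon$ of order $\Delta$, we recover the exponent $4k-2$ of [8].

### 2.3 Lower bounds for full genealogies

Call a set $J$ of subpopulations *regular* if there are $u,v\ge0$ with $w_j=u+v\tau_j$ for all $j\in J$. This covers equal weights. It also covers weights proportional to sizes, which is the rule for a split in [11].

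**Theorem 2.4.** *Let $\mathcal H$ be any history containing a regular set $J$ of $m\ge2$ subpopulations with total weight $W$. Put $\sigma=(1+nW/m)^{-1/2}$. Suppose that the $k$ intervals $I_j=[\lambda_j-\epsilon,\lambda_j+\epsilon]$ are disjoint, and that those with $j\in J$ lie in $[\lambda/(1+D),\lambda]$ for some $\lambda>0$ and $0<D\le\sigma/6$. Then some history $\mathcal H'$ misses $\mathcal H$ by $\epsilon$ and satisfies*
$$N_n(\mathcal H,\mathcal H')\ge\frac14\Big(\frac{\sigma}{6D}\Big)^{2m}.$$
*It has one rate in each $I_j$, agrees with $\mathcal H$ outside $J$, and is regular on $J$ with the same $u,v$.*

Consider histories with $k$ subpopulations, weights at least $1/(2k)$, and $\Delta$-separated rates in $[\Delta,1]$. Let $N_n(k,\Delta)$ be the supremum of $N_n(\mathcal H,\mathcal H')$ over pairs of them such that $\mathcal H'$ misses $\mathcal H$ by $\Delta/4$.

**Corollary 2.5.** *For all $k,n\ge2$ and $\Delta\le1/(2k)$,*
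$$N_n(k,\Delta)\ge e^{-4}(1+\xi/33)^{2k}.$$
*The bound holds already for histories with all weights equal to $1/k$.*

When $n$ is small compared with $k$, unequal weights preserve almost all of the exponent $4k$.

**Theorem 2.6.** *Let $2\le n\le k$ and $\Delta\le1/(10k^2)$. There are two histories with $k$ subpopulations each, whose $2k$ rates lie in $[2/3,1]$ and are pairwise at least $\Delta$ apart, such that*
$$N_n(\mathcal H,\mathcal H')\ge2^{-n-2}\,(10k^2\Delta)^{-(4k-4n+2)}.$$

Both theorems are proved by continuing the likelihood to complex population sizes and applying the Schwarz lemma.

### 2.4 A matching upper bound: averaging polynomials

Suppose that a tree $b$ has $n_b$ leaves and has $l$ lineages for a time $T_{b,l}$. Put $S_b=\sum_{l=2}^{n_b}\binom l2T_{b,l}$. Then $S_b/(n_b-1)$ is an unbiased estimate of the size of its subpopulation. Trees cannot be matched across loci, so we average a symmetric function of these estimates.

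1. Set $r=1$ if $n<32k$, and $r=\lfloor n/(8k)\rfloor$ otherwise. Call a locus *good* if it has $k$ trees, each with more than $r$ leaves.
2. At each good locus, form the polynomial $\Pi(z)=\prod_b\big(1-zS_b/(n_b-1)\big)$.
3. Output the roots of the average of these polynomials.

**Theorem 2.7.** *There is an absolute constant $C$ such that the following hold for $k\ge2$ and $\Delta\le1/(2k)$.*

1. *Let $n\ge2k$. On any history in the class above, $65k(1+C\xi)^{2k}$ loci suffice for the algorithm to locate every rate with error below $\Delta/8$, with probability at least $3/4$. Hence $N_n(k,\Delta)\le65k(1+C\xi)^{2k}$.*
2. *If $2\le n<2k$, then $N_n(k,\Delta)\le(1+C\xi)^{4k}$.*

With Corollary 2.5, this gives $\log N_n(k,\Delta)=\Theta(k\log(1+\xi))+O(\log k)$ for all $n\ge2$. For $n\ge2k$, the exponent of $1/\Delta$ is exactly $2k$.

## 3 Indistinguishability in Simple Examples

Take $M=2k-1$ equally spaced rates $x_i=i/M$. Then
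$$\Psi_i=\frac{(M+i-1)!}{(2i-1)\,((i-1)!)^2\,(M-i)!}.$$
Theorem 2.1 with $\alpha=1/2$ gives two mixtures that place half of their weight on different rates and need at least $2\Psi^2/M$ samples to distinguish.

| $k$ | $\Psi$ | samples needed, at least |
|---|---|---|
| 3 | 160 | $1.0\times10^4$ |
| 4 | 3,850 | $4.2\times10^6$ |
| 5 | 97,020 | $2.0\times10^9$ |
| 6 | 2,800,512 | $1.4\times10^{12}$ |

With six components, the requirement exceeds the number of base pairs in the human genome.

## Appendix A. The Likelihood and the Hellinger Distance

Use counting measure on ranked leaf-labelled trees and Lebesgue measure on the times $T_{b,l}$. A coalescent tree with rate $\lambda$ has density $\lambda^{n_b-1}e^{-\lambda S_b}$. There are $\prod_{l=2}^{n_b}\binom l2$ ranked trees on a given leaf set, so
$$\int e^{-\gamma S_b}=\gamma^{-(n_b-1)}\qquad(\operatorname{Re}\gamma>0). \tag{2}$$
In particular, $S_b$ has the Gamma distribution with shape $n_b-1$ and rate $\lambda$. A forest has density
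$$L=\sum_\iota\prod_bw_{\iota(b)}^{n_b}\lambda_{\iota(b)}^{n_b-1}e^{-\lambda_{\iota(b)}S_b}, \tag{3}$$
where $\iota$ ranges over injections from trees to subpopulations. We integrate over forests with at most $k$ trees, where $L>0$.

Write $h^2=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance. Then
$$h^2\le\int\frac{(p-q)^2}{p},\qquad h^2\le\int\frac{(p-q)^2}{4\min(p,q)}.$$
The total variation distance between the $N$-fold products lies between $1-e^{-Nh^2/2}$ and $\sqrt N\,h$. Since $h^2\le2$, this gives
$$\frac1{4h^2}\le N(P,Q)\le\frac4{h^2}. \tag{4}$$

## Appendix B. Sharp Bounds for Pairs

### B.1 Biorthogonal exponential sums

Fix $0<x_1<\dots<x_M$. In this subsection $\nu$ may be any number in $[0,x_1]$, and $\Psi_i$ is defined by (1). Use the inner product $\langle f,g\rangle=\int_0^\infty f(t)g(t)e^{\nu t}dt$. Let $\psi_i(t)=\sum_jd_je^{-x_jt}$ be the function with Laplace transform
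$$R_i(z)=\frac1{z+x_i}\prod_{j\ne i}\frac{z+\nu-x_j}{z+x_j}.$$

**Lemma B.1.** *We have $\|\psi_i\|^2=1/(2x_i-\nu)$ and $|d_i|=\Psi_i$, and $d_j$ has sign $(-1)^{M-j}$. Every $f=\sum_j\gamma_je^{-x_jt}$ satisfies $|\gamma_i|\le\sqrt{2x_i}\,\Psi_i\|f\|$.*

*Proof.* On the line $\operatorname{Re}z=-\nu/2$ we have $|R_i(z)|=1/|z+x_i|$, so Plancherel's theorem gives the norm. Taking residues,
$$d_j=\frac{\prod_{l\ne i}(\nu-x_j-x_l)}{\prod_{l\ne j}(x_l-x_j)},$$
which gives $|d_i|$ and the signs. Finally, $\langle\psi_i,e^{-x_jt}\rangle=R_i(x_j-\nu)$. This is zero for $j\ne i$ and has modulus $1/((2x_i-\nu)\Psi_i)$ for $j=i$. Apply Cauchy–Schwarz to $\langle\psi_i,f\rangle$. ∎

If $0\le p,q\le2e^{-\nu t}$, the inequality $(p-q)^2\le2(p+q)(\sqrt p-\sqrt q)^2$ gives $\|p-q\|^2\le8h^2$. So if $p-q=\sum_j\gamma_je^{-x_jt}$, then
$$|\gamma_i|\le4\sqrt{x_i}\,\Psi_i\,h. \tag{5}$$

### B.2 Proof of Theorem 2.1

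Here $\nu=x_1$. Comparing factors shows $\Psi_2\ge\Psi_1$, so we may choose $i\ge2$ with $\Psi_i=\Psi$. Put $c_j=d_j/x_j$. Then $\sum_jc_j=R_i(0)=0$, and $c_j$ is positive for odd $j$ and negative for even $j$. Let
$$Z=\sum_{j\text{ odd}}c_j=\sum_{j\text{ even}}|c_j|\ \ge\ \Psi/x_i .$$
Give both mixtures weight $1-\alpha$ at $\nu$. Add weight $\alpha|c_j|/Z$ at $x_j$, to $P$ if $j$ is odd and to $Q$ if $j$ is even. Each mixture has $k$ components, and the weight vectors are at distance $\alpha$.

The densities satisfy $p-q=\alpha\psi_i/Z$ and $p,q\ge\frac\nu2e^{-\nu t}$. Hence
$$h^2\le\frac{\alpha^2\|\psi_i\|^2}{2\nu Z^2}\le\frac{\alpha^2}{2\nu\Psi^2},$$
and (4) proves part 1.

For part 2, let $c$ now be the difference of the weight vectors. Its entries sum to zero and $\|c\|_1\ge2\alpha$, so $|c_j|\ge\alpha/M$ for some $j\ge2$. Applying (5) with $\gamma_j=c_jx_j$ gives $h\ge\alpha\sqrt{x_2}/(4M\Psi)$. Now use (4). ∎

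### B.3 Proof of Corollary 2.2

Let $g_j=1-j\Delta$. For $m\le2k$ put
$$\Phi_m=\max_{0\le i<m}\ \prod_{0\le j<m,\ j\ne i}\frac{g_i+g_j}{|g_i-g_j|}.$$
If $1\ge y_0>y_1>\cdots>0$ are $\Delta$-separated, then $y_j\le g_j$, so $y_{j+1}/y_j\le1-\Delta/y_j\le g_{j+1}/g_j$. Thus $y_j/y_i\le g_j/g_i$ whenever $j>i$. Comparing factors, $\Psi(\Lambda)\le\Phi_{2k}$ for every $\Delta$-separated $\Lambda\subset(0,1]$ with at most $2k$ points.

Conversely, take $\Lambda=\{\Delta\}\cup\{g_0,\dots,g_{2k-3}\}$. Since $g_j\ge(2k-j)\Delta$, this set is $\Delta$-separated, and
$$\Psi(\Lambda)\ge\Phi_{2k-2}\prod_{l=3}^{2k}(1-1/l)=\Phi_{2k-2}/k .$$
By Theorem 2.1, it remains to estimate $\Phi_m$ for $m\in\{2k-2,2k\}$.

Put $b=1-\rho$ and $I(x)=\int_b^1\log\frac{x+y}{|x-y|}\,dy$ for $x\in[b,1]$. The integrand is nonnegative, monotone on each side of $x$, and at most $\log(2/|x-y|)$. Comparing sums with integrals on each side, the logarithm of the $i$th product in $\Phi_m$ is $I(g_i)/\Delta+O(\log\frac1\Delta)$.

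Also $I'(x)=\log\frac{1-x^2}{x^2-b^2}$, so $I$ varies by $O(\Delta\log\frac1\Delta)$ on any interval of length $3\Delta$. Every point of $[b,1]$ is within $3\Delta$ of some $g_i$ with $i<m$. Hence
$$\log\Phi_m=\Delta^{-1}\max I+O(\log\tfrac1\Delta).$$
The substitution $x=1-\rho s$, $y=1-\rho u$ gives $\Delta^{-1}\max I=2k\log(\beta(\rho)/\rho)$, as required. ∎

The maximum is attained at $x=\sqrt{(1+b^2)/2}$, where $I(x)=\log\frac{1+x}{1-x}-b\log\frac{x+b}{x-b}$. This gives $\beta$ in closed form, and in particular $\beta(1)=3+2\sqrt2$. At $\rho=0$, the defining maximum is at $s=1/2$ and gives $4e$.

### B.4 Proof of Theorem 2.3

Let $P$ have weights $a_j$ and rates $\nu=x_1<\dots<x_k$.

**Lower bound.** Choose $i$ with $\Psi_i=\Psi$. Let $X=\operatorname{diag}(x_j)$, $u_j=\sqrt{a_j}$ and $v_j=\kappa d_j/u_j$, where $\kappa>0$ makes $v$ a unit vector. Then $\kappa\le1/\Psi$ and $u^T(z+X)^{-1}v=\kappa R_i(z)$.

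The survival function of $P$ is $u^Te^{-tX}u$. Put $s=k\epsilon\le\Delta/2$, and let $Q$ have survival function $u^Te^{-t(X+svv^T)}u$. By the spectral theorem, $Q$ is a mixture of exponentials whose rates are among the eigenvalues $\mu_1\le\dots\le\mu_k$ of $X+svv^T$.

By Weyl's inequality $\mu_j\in[x_j,x_j+s]$, and taking traces gives $\sum_j(\mu_j-x_j)=s$. So $\mu_j-x_j\ge\epsilon$ for some $j$. The other eigenvalues are at least $\Delta/2$ from this $x_j$, so $Q$ misses $P$ by $\epsilon$.

By the Sherman–Morrison formula, the Laplace transform of $q-p$ is
$$\frac{s\kappa^2\,zR_i(z)^2}{1+s\,v^T(z+X)^{-1}v}.$$
On $\operatorname{Re}z=-\nu/2$, the denominator has real part at least $1$, and $|zR_i(z)|=|z|/|z+x_i|\le1$. By Plancherel's theorem,
$$\|p-q\|\le s\kappa^2\|\psi_i\|\le\frac{s}{\Psi^2\sqrt\nu}.$$
Since $p\ge a\nu e^{-\nu t}$, we get $h^2\le s^2/(a\nu^2\Psi^4)$. Now use (4).

**Upper bound.** By (4), it suffices to show that if $h<a\epsilon/(16k\Psi^2)$, then $Q$ does not miss $P$ by $\epsilon$. List the rates of $Q$ as $\mu_1,\dots,\mu_k$, with repetitions if necessary. On the half-plane $\operatorname{Re}z\ge\nu/2$, consider the Blaschke products
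$$B_P(z)=\prod_j\frac{z-x_j}{z+x_j-\nu},\qquad B_Q(z)=\prod_j\frac{z-\mu_j}{z+\mu_j-\nu}.$$
Each factor has modulus at most one, with equality on the boundary, including $\infty$.

Applying (5) to the union of the two rate sets gives
$$a_jx_j|B_Q(x_j)|\le4\sqrt{x_j}\,\Psi h .$$
This is trivial if $x_j$ is a rate of $Q$, and other coincidences among the rates only add factors of modulus at most one on the left. So the residue $r_j$ of $B_Q/B_P$ at $x_j$ satisfies
$$|r_j|=(2x_j-\nu)\Psi_j|B_Q(x_j)|\le8\Psi^2h/a<\epsilon/(2k).$$

Put $G=\sum_jr_j/(z-x_j)$. Then $|G|<1/2$ on the boundary of the half-plane and on each circle $|z-x_j|=\epsilon$. The function $U=B_Q/B_P-G$ is analytic on the closed half-plane and at $\infty$.

By Rouché's theorem, $UB_P=B_Q-GB_P$ has exactly $k$ zeros in the half-plane, so $U$ has none. As $|U|>1/2$ on the boundary, the minimum modulus principle gives $|U|>1/2$ throughout. On each circle we therefore have $|GB_P|<|UB_P|$. By Rouché's theorem again, $B_Q=UB_P+GB_P$ has a zero inside each circle. So every $x_j$ is at distance less than $\epsilon$ from a rate of $Q$. ∎

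## Appendix C. Lower Bounds for Genealogies

### C.1 Complex population sizes

**Lemma C.1.** *Let $L$ be the density of a history with weights $w_j$ and sizes $\tau_j$, not necessarily distinct. Define $L'$ by (3), using complex weights $w_j'$ that sum to one and sizes $\tau_j(1+\zeta_j)$ with $|\zeta_j|<1$. Then $\int L'=1$ and*
$$\int\frac{|L'|^2}{L}\le\Big(\sum_j\frac{|w_j'|^2}{w_j(1-|\zeta_j|^2)}\Big)^n .$$

*Proof.* A forest together with an injection $\iota$ is the same as an assignment of lineages to subpopulations together with a tree in each occupied subpopulation. The new rates $\lambda_j'=\lambda_j/(1+\zeta_j)$ satisfy
$$2\operatorname{Re}\lambda_j'-\lambda_j=\lambda_j\frac{1-|\zeta_j|^2}{|1+\zeta_j|^2}>0 .$$
So (2) gives $\int L'=(\sum_jw_j')^n=1$.

Write $L_\iota$ and $L'_\iota$ for the terms of (3). By Cauchy–Schwarz, $|L'|^2/L\le\sum_\iota|L_\iota'|^2/L_\iota$. Fix an assignment and integrate over its trees using (2). Each lineage in subpopulation $j$ contributes a factor $|w_j'|^2/w_j$, and each coalescence there contributes
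$$\frac{|\lambda_j'|^2}{\lambda_j(2\operatorname{Re}\lambda_j'-\lambda_j)}=\frac1{1-|\zeta_j|^2}.$$
No subpopulation has more coalescences than lineages. Summing over assignments proves the bound. ∎

**Lemma C.2.** *Suppose that, for each forest, $F_t$ is analytic near the disc $|t|\le R$ and vanishes to order at least $m$ at $t=0$. Then for $|t|\le R$,*
$$\int\frac{|F_t|^2}{L}\le\Big(\frac{|t|}R\Big)^{2m}\sup_{|s|=R}\int\frac{|F_s|^2}{L}.$$

*Proof.* For each forest, $|F_t/t^m|^2$ is subharmonic in $t$, so it is at most its Poisson integral over $|s|=R$. Divide by $L$, integrate over forests, and exchange the integrals. ∎

### C.2 Proof of Theorem 2.4

Rescale time so that $\lambda=1$. For $j\in J$, let $K_j=\{1/x:x\in I_j\}$. These are disjoint subintervals of $[1,1+D]$, and $\tau_j$ is interior to $K_j$. Put
$$\omega(z)=\prod_{j\in J}(z-\tau_j).$$
For complex $t$, replace the sizes in $J$ by the roots $\tau_j'$ of $\omega(z)=t$, and the weights in $J$ by $w_j'=u+v\tau_j'$. Since $m\ge2$, the sum of the roots does not depend on $t$, so the weights still sum to one. Let $L_t$ be the resulting expression (3). Then $L_0$ is the density of $\mathcal H$.

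**A bound on a disc.** Let $R=(\sigma/4)^m$ and $|t|\le R$. Each root is within $\sigma/4$ of some $\tau_j$ with $j\in J$, and hence within $\sigma/2$ of all of them. In particular, no root is near zero. Since $L_t$ is symmetric in the roots, it is continuous in $t$. It is analytic except possibly at the finitely many $t$ that give a repeated root, and by continuity it is analytic there too.

For any ordering of the roots, $\tau_j'=\tau_j(1+\zeta_j)$ with $|\zeta_j|\le\sigma/2$, and $|w_j'-w_j|=v\tau_j|\zeta_j|\le w_j\sigma/2$. The differences $w_j'-w_j$ sum to zero, so
$$\sum_{j\in J}\frac{|w_j'|^2}{w_j}=W+\sum_{j\in J}\frac{|w_j'-w_j|^2}{w_j}\le W\Big(1+\frac{\sigma^2}4\Big).$$
Lemma C.1, together with $\sigma\le1$ and $nW\sigma^2\le m$, gives
$$1+\int\frac{|L_t-L_0|^2}{L_0}=\int\frac{|L_t|^2}{L_0}\le\Big(1-W+W\frac{1+\sigma^2/4}{1-\sigma^2/4}\Big)^n\le\Big(1+\frac23W\sigma^2\Big)^n\le e^{2m/3}.$$

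**A real alternative.** Among the $2m$ endpoints of the intervals $K_j$, choose one at which $|\omega|$ is smallest, and let $t_*$ be the value of $\omega$ there. Then $|t_*|\le D^m<R$.

At the two ends of each $K_j$, the values of $\omega$ have opposite signs and modulus at least $|t_*|$. So $\omega=t_*$ has a root in each $K_j$, and by counting degrees it has exactly one. One of these roots is the chosen endpoint. Thus $L_{t_*}$ is the density of a history $\mathcal H'$ of the required form, which misses $\mathcal H$ by $\epsilon$.

Apply Lemma C.2 to $L_t-L_0$, which vanishes at $t=0$:
$$h^2\le(t_*/R)^2e^{2m/3}\le(4e^{1/3}D/\sigma)^{2m}\le(6D/\sigma)^{2m}.$$
Now use (4). ∎

### C.3 Proof of Corollary 2.5

Take $w_j=1/k$, $\epsilon=\Delta/4$ and $\lambda_j=1-\frac14\Delta-\frac32(j-1)\Delta$. The intervals $I_j$ lie in $[\Delta,1]$ and are $\Delta$ apart. So every equally weighted history with one rate in each $I_j$ belongs to our class.

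Let $J=\{1,\dots,m\}$, which is regular with $v=0$. Then $\sigma=(1+n/k)^{-1/2}=k\Delta\xi$. Put $D=2m\Delta$ and $A=\sigma/(12\Delta)$, and suppose $2\le m\le\min(k,A)$. Then $D\le\sigma/6$, and the first $m$ intervals lie in $[1-\frac32m\Delta,1]\subset[1/(1+D),1]$. Theorem 2.4 gives
$$N_n(k,\Delta)\ge\tfrac14(A/m)^{2m}.$$

Put $y=A/e$, so that $y/k=\xi/(12e)\ge\xi/33$. We show that $N_n(k,\Delta)\ge e^{-4}(1+y/k)^{2k}$.

- If $y\ge k$, take $m=k$ and use $ey/k\ge1+y/k$.
- If $2\le y<k$, take $m=\lfloor y\rfloor$. The bound is at least $\frac14e^{2y-2}\ge e^{-4}(1+y/k)^{2k}$.
- If $y<2$, the claimed bound is below $1$. ∎

### C.4 Proof of Theorem 2.6

Let $K=2k+1$. For $1\le j\le2k$ put
$$\theta_j=\frac{j\pi}K,\qquad w_j=\frac4K\sin^2\theta_j,\qquad y_j=\sin^2\frac{\theta_j}2,\qquad\tau_j=1+\eta y_j .$$
The odd indices define one history and the even indices the other. Write $L_\eta$ and $L_\eta'$ for their densities.

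**Matching moments.** Let $T$ be an even trigonometric polynomial of degree less than $K$ with $T(0)=T(\pi)=0$. Its average over any $K$ equally spaced points of the circle equals its mean. The points $\pm\theta_j$ with $j$ even, together with $0$, form such a set. So do the points $\pm\theta_j$ with $j$ odd, together with $\pi$. Hence the sums of $T(\theta_j)$ over odd $j$ and over even $j$ both equal $K/2$ times the mean of $T$.

Taking $T=\sin^2\theta$ shows that each history has total weight one. Taking $T=\sin^{2a}\theta\,\sin^{2l}(\theta/2)$, which has degree $2a+l$, shows that
$$\sum_{j\text{ odd}}w_j^ay_j^l=\sum_{j\text{ even}}w_j^ay_j^l\qquad(1\le a\le n,\ \ 0\le l\le2k-2n). \tag{6}$$

By inclusion–exclusion on the injectivity of $\iota$, the density (3) is a polynomial in sums of the form $\sum_jw_j^a\phi(\tau_j)$, with $1\le a\le n$ and $\phi$ analytic away from zero. The polynomial and the functions $\phi$ depend only on the forest. By (6), $L_\eta-L_\eta'$ vanishes to order at least $m=2k-2n+1$ at $\eta=0$. In particular, $L_0=L_0'$.

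**Distance.** For complex $|\eta|=1/2$, Lemma C.1 bounds both $\int|L_\eta|^2/L_0$ and $\int|L_\eta'|^2/L_0$ by $(4/3)^n$. For real $\eta\in[0,1/2]$, all rates lie in $[2/3,1]$, so $L_\eta,L_\eta'\ge(2/3)^nL_0$. Lemma C.2 then gives
$$h^2\le\frac14\Big(\frac32\Big)^n\int\frac{(L_\eta-L_\eta')^2}{L_0}\le\frac14\Big(\frac32\Big)^n\cdot4\Big(\frac43\Big)^n(2\eta)^{2m}=2^n(2\eta)^{2m}.$$

**Separation.** Take $\eta=5k^2\Delta\le1/2$. We have
$$y_{j+1}-y_j=\sin\frac{(2j+1)\pi}{2K}\,\sin\frac\pi{2K}\ge\frac3{K^2}.$$
Since $K\le5k/2$, consecutive rates differ by at least $\frac49\cdot3\eta/K^2\ge\Delta$. Now use (4). ∎

## Appendix D. Proof of Theorem 2.7

Put $\sigma=(1+n/k)^{-1/2}=k\Delta\xi$, so that $\sigma\le\min(1,\xi)$. We use the following observation twice.

(∗) *If $z$ is at distance at least $\delta$ from a $\Delta$-separated set, where $\delta\le\Delta/4$, then the $l$th nearest point of the set is at distance at least $l\delta$ from $z$.*

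Indeed, for $l\ge2$ that distance is at least $(l-1)\Delta/2\ge l\Delta/4$.

### D.1 The probability of a good locus

We claim that, for $n\ge2k$,
$$1/r\le33\sigma^2,\qquad p_{\rm good}\ge\tfrac12(1+18\sigma)^{-2k}. \tag{7}$$

Suppose $n<32k$, so that $r=1$ and $\sigma^2>1/33$. A locus is good if its first $2k$ lineages fall two to each subpopulation. This has probability at least
$$(2k)!\,2^{-k}(2k)^{-2k}\ge(2e^2)^{-k}\ge4^{-2k},$$
and $1+18\sigma\ge4$.

Suppose $n\ge32k$. Then $r\ge n/(16k)$ and $32k/n\le33\sigma^2$, which gives the first claim. Replace $n$ by a Poisson number of lineages with mean $n/2$. The subpopulation counts become independent Poisson variables with means at least $n/(4k)\ge2r$. By Chebyshev's inequality, they all exceed $r$ with probability at least $(1-16k/n)^k\ge2^{-k}$.

The Poisson total exceeds $n$ with probability at most $(e/4)^{n/2}\le2^{-k-1}$. Adding lineages preserves goodness, so
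$$p_{\rm good}\ge\tfrac12(1-16k/n)^k\ge\tfrac12(1+33\sigma^2)^{-k}.$$
This proves (7).

### D.2 Proof of part 1

Condition on the assignment of lineages at a good locus, and let subpopulation $j$ contain $r_j+1$ of them, so that $r_j\ge r$. The statistics $S_b$ are then independent Gamma variables. Hence
$$\mathbb E\,\Pi(z)=\Pi_0(z):=\prod_j(1-z/\lambda_j),\qquad\frac{\mathbb E\,\Pi(z)^2}{\Pi_0(z)^2}=\prod_j\Big(1+\frac{z^2}{r_j(z-\lambda_j)^2}\Big).$$
The mean does not depend on the assignment or on the weights.

Let $z$ be one of the $2k$ points $\lambda_i\pm\Delta/8$. Then $0<z\le33/32$, so $z^2/r\le36\sigma^2$ by (7). By (∗), the ratio above is at most $\prod_{l=1}^k(1+A^2/l^2)$, where $A=48\sigma/\Delta=48k\xi$.

By Euler's product for $\sinh$, the coefficient of $A^{2s}$ in this polynomial is at most $\pi^{2s}/(2s)!$. Also $\binom{2k}{2s}\ge(2k/e)^{2s}/(2s)!$ for $s\le k$. Therefore
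$$\prod_{l=1}^k\Big(1+\frac{A^2}{l^2}\Big)\le\sum_{s=0}^k\binom{2k}{2s}\Big(\frac{e\pi A}{2k}\Big)^{2s}\le(1+240\xi)^{2k}=:V .$$
This bound is uniform over assignments, so it also holds conditionally on goodness alone.

Take at least $32kV/p_{\rm good}$ loci. By Chebyshev's inequality, at least $16kV$ of them are good with probability at least $7/8$. Given this, Chebyshev's inequality and a union bound show that the averaged polynomial has the same sign as $\Pi_0$ at all $2k$ points, with probability at least $7/8$. It then has a root in each interval $(\lambda_i-\Delta/8,\lambda_i+\Delta/8)$. Its degree is $k$, so these are all its roots.

By (7) and $\sigma\le\min(1,\xi)$, the number of loci required is at most
$$65k(1+240\xi)^{2k}(1+18\sigma)^{2k}\le65k(1+C\xi)^{2k}.\qquad∎$$

### D.3 Proof of part 2

Keep only the first two lineages. On finite times, their coalescence time has density $p(t)=\sum_jw_j^2\lambda_je^{-\lambda_jt}\le1$ under $\mathcal H$, and similarly $q(t)\le1$ under $\mathcal H'$. The atom at infinity can only increase $h$.

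Let $\lambda_i$ be a rate of $\mathcal H$ at distance at least $\Delta/4$ from all rates of $\mathcal H'$. Its coefficient in $p-q$ is $w_i^2\lambda_i$. Apply (5) with $\nu=0$ to the union of the rate sets. Using (∗) once for the other rates of $\mathcal H$ and once for the rates of $\mathcal H'$, we get
$$1/\Psi_i\ge(k-1)!\,k!\,(\Delta/8)^{2k-1}.$$
Since $w_i\ge1/(2k)$ and $\lambda_i\ge\Delta$,
$$h\ge\frac{\sqrt\Delta}{16k^2}\,(k-1)!\,k!\,\Big(\frac\Delta8\Big)^{2k-1}\ge\frac1{k^3}\Big(\frac{k\Delta}{8e}\Big)^{2k}.$$
For $n<2k$ we have $1/(k\Delta)\le\sqrt3\,\xi$. By (4),
$$N_n(k,\Delta)\le4k^6(8\sqrt3\,e\,\xi)^{4k}\le(1+C\xi)^{4k}.\qquad∎$$
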